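\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title[Lifts of monotone Volterra kernels]{Lifts of monotone Volterra kernels:\\ sharp thresholds for UMD and 2-smooth spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which continuous monotone Volterra kernels can be written, on finite horizons, as $\langle g,S_t\nu\rangle$, where $S$ is a strongly continuous semigroup on a Banach space $E$, $\nu\in E$ and $g\in E^*$. All monotone kernels with a given concave modulus of continuity have such a lift to a UMD space if and only if the modulus is $O(\log^{-a}(1/h))$ for some $a>1$. In particular, Dini continuity is not enough. For $p$-smooth spaces we characterize the individual monotone kernels that lift on every horizon, and the critical exponent is $1-1/p$. Thus UMD spaces lift strictly more monotone kernels than Hilbert spaces, and strictly fewer than $2$-smooth spaces. The lower bounds also hold for nonlinear and time-dependent lifts with Lipschitz states.
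\end{abstract}
\keywords{Volterra equation; Markovian lift; UMD space; martingale type}
\maketitle

\section{Introduction}

Consider the minimization of a cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T F(t,X_t,u_t)\,dt+G(X_T)\Big]
\end{equation}
subject to the Volterra dynamics
\begin{equation}\label{volterra}
X_t=x(t)+\int_0^tK(t-s)\Big[\beta(s,X_s)\,ds+\sigma(s,X_s)\big(R(s,X_s,u_s)\,ds+dW_s\big)\Big].
\end{equation}
Di Nunno and Giordano \cite{DG} treat this problem by dynamic programming. Following \cite{CT}, they start from a \emph{lift}
\begin{equation}\label{lift}
K(t)=\langle g,S_t\nu\rangle ,
\end{equation}
which makes $X$ a linear functional of a controlled Markov process in a Banach space $E$. They take $E$ to be a UMD space in order to use Malliavin calculus. The intended gain over the Hilbert space theory of \cite{FT} is a larger class of kernels. We determine how far this gain extends for monotone kernels.

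The definition in \cite{DG} asks for a uniformly continuous semigroup. Then $K$ is entire of exponential type and a Hilbert space suffices \cite{BB}. The two examples in \cite{DG}, the monotone kernels $\sqrt t$ and $1/(t+\varepsilon)$, use semigroups that are only strongly continuous, so we allow these. We keep the requirement $\nu\in E$, $g\in E^*$, which \cite{DG} needs to formulate the Hamilton--Jacobi--Bellman (HJB) equation.

Our first result concerns UMD spaces. All monotone kernels with a given concave modulus of continuity $\omega$ have a UMD lift if and only if $\omega(h)=O(\log^{-a}(1/h))$ for some $a>1$ (Theorem \ref{thm:umd}). In particular, there is a positive, nonincreasing, Dini continuous kernel, smooth on $(0,\infty)$, that has no UMD lift on any horizon.

Our second result concerns $p$-smooth spaces, $1<p\le2$. The case $p=2$ is the other standard setting for stochastic integration. A continuous monotone kernel has a $p$-smooth lift on every horizon if and only if, for every $T$, there are $a>1-1/p$ and $C$ such that
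\begin{equation}\label{La}
|K(s+h)-K(s)|\le C\log^{-a}(e+s/h),\qquad 0\le s<s+h\le T
\end{equation}
(Theorem \ref{thm:smooth}). For the class of monotone kernels with modulus $O(\log^{-a}(1/h))$, the picture is as follows.
\begin{center}
\begin{tabular}{l|l}
State space & Every kernel of the class lifts on every horizon\\ \hline
Hilbert & true if $a>2$, false if $a<2$\\
UMD & if and only if $a>1$\\
$2$-smooth & if and only if $a>1/2$\\
$p$-smooth & if and only if $a>1-1/p$
\end{tabular}
\end{center}
Moreover, a monotone kernel with UMD lifts on all horizons also has $2$-smooth lifts, although a UMD space need not be $2$-smooth. The negative results use neither linearity nor time homogeneity of the lift. They exclude every state that depends in a Lipschitz way on the past control in $L^1$, and on which the forecasts of $X$ depend in a uniformly Lipschitz way.

Work on Volterra lifts mostly gives sufficient conditions, such as complete monotonicity or Sobolev regularity, see \cite{BBCF,CT,GP,PT}. Lifts of singular kernels, as in \cite{BBCF,CT,GP}, drop the boundedness of $\nu$ or $g$, and our lower bounds do not concern them. The negative results of \cite{FGW} are about the Markov property of $X$ itself. Those of \cite{BPZ,DvN} come from kernels for which $\int_0^tK(t-s)\,dW_s$ has unbounded paths. This cannot happen here: a bounded monotone kernel satisfies $\int|K(t+h)-K(t)|^2dt\le Ch$, so the paths are H\"older continuous.

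The closest earlier results are in Fourier analysis. An absolutely convergent Fourier series is a lift by a unitary group, and the first row of the table is essentially Zygmund's theorem \cite[Ch.~VI, \S3]{Z} together with its sharpness, due to Bochkarev \cite{Boc}. To our knowledge the other rows and the criterion \eqref{La} are new. Our construction uses iterated $\ell^p(\ell^q)$ norms, which appear in the superreflexive non-UMD lattices of Bourgain \cite{Bou} and Qiu \cite{Q}. The first superreflexive non-UMD space is Pisier's \cite{P1}. Testing a triangular matrix against the Hilbert matrix goes back to \cite{KP}, and the martingale estimate in Proposition \ref{prop:nec} is of the kind used for truncated singular integrals in \cite{H}.

Section 2 collects the facts on Banach spaces that we need and defines Lipschitz states. Section 3 contains the lower bounds, the construction of lifts and the main theorems. Section 4 gives an explicit example in a consumption model.

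\section{Preliminary results}

Banach spaces are real, $p'$ is the conjugate exponent of $p$, and $\Var$ is total variation.

\subsection{Smooth spaces and UMD spaces}

Let $1<p\le2$. A space $E$ is \emph{$p$-smooth} if it has an equivalent norm whose modulus of smoothness is $O(\tau^p)$. This property passes to subspaces and quotients. The space has \emph{martingale cotype $q$} if
\[
\sum_k\|f_k-f_{k-1}\|_{L^q(E)}^q\le C\sup_k\|f_k\|_{L^q(E)}^q
\]
for all $E$-valued martingales. We use the following facts.

\begin{itemize}
\item[(F1)] A space is superreflexive if and only if it is $p$-smooth for some $p>1$. If $E$ is $p$-smooth, then $E$ is reflexive, has an equivalent uniformly convex norm and has martingale cotype $q$ for some $q\in[2,\infty)$, while $E^*$ has martingale cotype $p'$ \cite{P2}.
\item[(F2)] UMD spaces are superreflexive, and subspaces of quotients of $L^q$, $1<q<\infty$, are UMD \cite{HNVW}. If $E$ is UMD, the matrices $(\one_{x\ne y}/(y-x))_{0\le x,y<N}$ act on $\ell^2_N(E)$ with norm at most a constant $H_E$ independent of $N$ \cite{BGM}.
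\item[(F3)] A Banach lattice that is $p$-convex and $q$-concave with constants one, where $1<p\le2\le q<\infty$, is $p$-smooth \cite[Theorem 1.f.1]{LT}.
\end{itemize}
If $E$ is Hilbert, UMD or $p$-smooth, then so is $L^2(\Omega;E)$.

\subsection{Lifts and Lipschitz states}

\begin{definition}
A \emph{lift} of $K$ on $[0,T]$ to $E$ consists of a strongly continuous semigroup $S$ on $E$, a vector $\nu\in E$ and a functional $g\in E^*$ such that \eqref{lift} holds for $0\le t\le T$. Its \emph{cost} is $\|g\|\|\nu\|$.
\end{definition}

In \cite{DG} the state space is a dual space and $g$ lies in the predual. This makes no difference for reflexive spaces. We prove the lower bounds for a weaker notion.

\begin{definition}
Let $K$ be continuous on $[0,2T]$. A \emph{Lipschitz state} for $K$ at time $T$ in $E$ is a map $\Phi$ from the step functions $u:[0,T]\to[-1,1]$ to $E$ such that, for some $L>0$ and all $u,\tilde u$,
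\begin{equation}\label{state}
\frac1L\sup_{T\le t\le2T}\Big|\int_0^TK(t-s)(u-\tilde u)(s)\,ds\Big|
\le\|\Phi(u)-\Phi(\tilde u)\|\le\|u-\tilde u\|_{L^1}.
\end{equation}
\end{definition}

\begin{remark}\label{rem:state}
A lift on $[0,2T]$ gives a Lipschitz state, namely a multiple of $\int_0^TS_{T-s}\nu\,u(s)\,ds$.

More generally, take $\beta=0$, $\sigma=1$ and $R=u$ in \eqref{volterra}, with deterministic step controls that vanish after time $T$. Suppose that $E$-valued random variables $Z^u$, obtained in any way, satisfy
\[
\|Z^u-Z^{\tilde u}\|_{L^2(\Omega;E)}\le C\|u-\tilde u\|_{L^1},\qquad
\E[X^u_t\mid\mathcal F_T]=w_t(Z^u)\quad(T\le t\le2T),
\]
with uniformly Lipschitz functions $w_t$. The integral in \eqref{state} equals $\E[w_t(Z^u)-w_t(Z^{\tilde u})]$. Hence $\Phi(u)=Z^u/C$ is a Lipschitz state in $L^2(\Omega;E)$.
\end{remark}

We linearize states by differentiation, as is done for Lipschitz factorizations in \cite{JMS}.

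\begin{lemma}\label{lem:lin}
Suppose that \eqref{state} holds with $E$ reflexive. For finite families $(s_i)$ and $(t_j)$ in $[0,T]$, the matrix $(K(s_i+t_j))$ is a limit of matrices $(\langle\eta_j,\xi_i\rangle)$ with $\|\xi_i\|_E\le1$ and $\|\eta_j\|_{E^*}\le L$.
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $M$ equal cells and restrict $\Phi$ to controls that are constant on each cell. This gives a Lipschitz map from $(-1,1)^M$ to a reflexive space, which is differentiable at some point \cite[Ch.~6]{BL}. The derivative $D$ is a linear map that satisfies \eqref{state} on all step functions $f$ of the grid. By the Hahn--Banach theorem there are $\eta_j$ of norm at most $L$ with
\[
\langle\eta_j,Df\rangle=\int_0^TK(T+t_j-s)f(s)\,ds .
\]
Let $\xi_i=Df_i$, where $f_i$ is the $L^1$-normalized indicator of a cell containing $T-s_i$. Now let $M\to\infty$ and use the continuity of $K$.
\end{proof}

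\section{The lifting problem}

\subsection{Lower bounds from a single delay}

A steep part of a monotone kernel produces a nearly triangular matrix. We measure the cost of factoring this matrix through $E$.

\begin{proposition}\label{prop:nec}
Let $K$ be continuous and monotone on $[0,2T]$, with a Lipschitz state at time $T$ in $E$.
\begin{itemize}
\item[i)] If $E$ is $p$-smooth, then \eqref{La} holds for some $a>1-1/p$.
\item[ii)] If $E$ is UMD, then
\begin{equation}\label{dini}
\sup_{0<s\le T}\int_0^s|K(s+r)-K(s-r)|\,\frac{dr}r<\infty .
\end{equation}
In particular, \eqref{La} holds with $a=1$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $K$ is nondecreasing. For $Nh\le s\le T$, put
\[
A(x,y)=K(s+(y-x)h)\quad(0\le x,y<N),\qquad \phi(d)=K(s+dh)-K(s-dh).
\]
On $[0,N]$ the function $\phi$ is nonnegative, nondecreasing and at most $2\|K\|_\infty$. Lemma \ref{lem:lin} applies to $A$, with the points $s-xh$ and $yh$.

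i) If $s<3h$, the estimate follows from the boundedness of $K$. Otherwise let $N=3^n$ with $n=\lfloor\log_3(s/h)\rfloor$. Let $B$ be any $N\times N$ matrix. For a triadic interval $I\subset\{0,\dots,N-1\}$ with consecutive children $I_1,I_2,I_3$, let $B_{ij}$ be the mean of $B$ over $I_i\times I_j$. Define
\[
\Theta_I(B)=B_{12}+B_{23}+B_{31}-B_{21}-B_{32}-B_{13},\qquad
\Theta(B)=\sum_{k=1}^n\frac{3^k}{N}\sum_{|I|=3^k}\Theta_I(B).
\]

First let $B(x,y)=\langle\eta_y,\xi_x\rangle$ with $\|\xi_x\|\le1$ and $\|\eta_y\|\le L$. Give $\{0,\dots,N-1\}$ the uniform probability. Let $\Delta_k$ be the conditional expectation on triadic intervals of length $3^{k-1}$ minus that on intervals of length $3^k$. The coefficients of $\Theta_I$ have zero row and column sums. So $\Theta_I(B)$ is unchanged when we subtract from $\xi$ and $\eta$ their means over $I$, and
\[
|\Theta_I(B)|\le9\Big(\frac1{|I|}\sum_{x\in I}\|\Delta_k\xi(x)\|\Big)\Big(\frac1{|I|}\sum_{y\in I}\|\Delta_k\eta(y)\|\Big),\qquad |I|=3^k .
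\]
Let $q$ be as in (F1) and put $a=1/p'+1/q\le1$. By H\"older's inequality and (F1),
\begin{equation}\label{theta}
|\Theta(B)|\le9\sum_{k=1}^n\|\Delta_k\xi\|_{L^q(E)}\|\Delta_k\eta\|_{L^{p'}(E^*)}\le CLn^{1-a}.
\end{equation}
By Lemma \ref{lem:lin}, the same bound holds for $\Theta(A)$.

Now let $|I|=3\ell$, and let $Z$ be the difference of two independent uniform variables on $\{0,\dots,\ell-1\}$. Since $|Z|<\ell$ and $\mathbb P(Z\ge0)\ge1/2$,
\[
\Theta_I(A)=2\,\E\phi(\ell+Z)-\E\phi(2\ell+Z)\ge\phi(1)+\phi(\ell)-\phi(3\ell).
\]
The sum over $\ell=1,3,\dots,3^{n-1}$ telescopes and gives $\Theta(A)\ge n\phi(1)-2\|K\|_\infty$. Together with \eqref{theta}, this yields $K(s+h)-K(s)\le\phi(1)\le Cn^{-a}$, which is \eqref{La}.

ii) Take $h=s/N$. By (F2) and Lemma \ref{lem:lin},
\[
\sum_{d=1}^{N-1}\frac{N-d}{d}\,\phi(d)=\sum_{x\ne y}\frac{A(x,y)}{y-x}\le H_ELN .
\]
Divide by $N$ and let $N\to\infty$. Since all terms are nonnegative,
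\[
\int_0^s\Big(\frac1r-\frac1s\Big)\big(K(s+r)-K(s-r)\big)\,dr\le H_EL ,
\]
and \eqref{dini} follows. For $h\le s$, the integral in \eqref{dini} is at least $(K(s+h)-K(s))\log(s/h)$. This gives the last assertion.
\end{proof}

\subsection{Construction of lifts}

In this subsection we fix $1<p\le q<\infty$ with $q>3$. Call a space \emph{admissible} if it is isometric to a subspace of a quotient of a Banach lattice that is $p$-convex and $q$-concave with constants one. Admissibility passes to subspaces, countable $\ell^q$-sums and Bochner spaces $L^q(\mu;\cdot)$. If $p\le2$, admissible spaces are $p$-smooth by (F3). If $p=q$, the lattice is an $L^q$ space, so admissible spaces are UMD and $2$-smooth.

The first lemma gives a norm in which a jump resolved over $d$ dyadic scales costs only $d^{1/p'+1/q}$.

\begin{lemma}\label{lem:norm}
For each integer $d\ge1$ there is an equivalent translation invariant norm $\|\cdot\|_{(d)}$ on $L^q(\R)$ that makes it admissible and satisfies
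\begin{equation}\label{eval}
\|f\|_{L^q(0,1)}\le(d+1)^{1/p'}\|f\|_{(d)} .
\end{equation}
For right-continuous step functions supported in $[0,2^d]$, it also satisfies
\begin{equation}\label{bv}
\|f\|_{(d)}\le2\|f\|_\infty^{1-1/q}\big((d+1)\Var f\big)^{1/q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the family of dyadic intervals of $\Z$ of lengths $1,2,\dots,2^d$. For $c=(c_I)_{I\in\mathcal D}$, put $\|c\|_I=|c_I|$ when $|I|=1$. When $I$ has children $I_-$ and $I_+$, put
\[
\|c\|_I=\Big(|c_I|^p+\big(\|c\|_{I_-}^q+\|c\|_{I_+}^q\big)^{p/q}\Big)^{1/p}.
\]
Let $\|c\|^q=\sum_{|I|=2^d}\|c\|_I^q$. This is an equivalent lattice norm on $\ell^q(\mathcal D)$. It is built from $\ell^p$- and $\ell^q$-sums, so it is $p$-convex and $q$-concave with constants one. Induction on the length gives two properties:
\begin{itemize}
\item[(a)] $\sum_{I\ni i}|c_I|^p\le\|c\|^p$ for every $i\in\Z$;
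\item[(b)] $\|c\|=\|c\|_{\ell^q}$ if $c$ is supported on pairwise disjoint intervals.
\end{itemize}
The map $c\mapsto\sum_Ic_I\one_I$ is bounded and onto $\ell^q(\Z)$. Let $|\cdot|$ be the quotient norm on $\ell^q(\Z)$. It is invariant under the shift by $2^d$, and (a) gives $\|z\|_\infty\le(d+1)^{1/p'}|z|$. Define
\[
\|f\|_{(d)}^q=2^{-d}\int_0^{2^d}\big|(f(s+i))_{i\in\Z}\big|^q\,ds .
\]
This is an equivalent admissible norm on $L^q(\R)$. It is translation invariant because the integrand has period $2^d$. The sequence in the integrand contains $f(s-\lfloor s\rfloor)$, which proves \eqref{eval}.

An interval of $\Z$ with at most $2^d+1$ points is a disjoint union of at most $2(d+1)$ members of $\mathcal D$. So if $U\subset[0,2^d]$ is a union of $m$ intervals, (b) gives $\|\one_U\|_{(d)}\le(2m(d+1))^{1/q}$. For a step function $f\ge0$, write $f=\int_0^{\|f\|_\infty}\one_{\{f>y\}}\,dy$. The number $m(y)$ of components of $\{f>y\}$ satisfies $\int2m(y)\,dy=\Var f$. H\"older's inequality now gives \eqref{bv} without the factor $2$. In general, apply this to $f^+$ and $f^-$.
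\end{proof}

Condition \eqref{La} allows steep parts at many scales near the origin. Adding up their costs would lose too much, so the next lemma combines $m$ of them at the price of a small power of $m$.

Fix $n\ge1$. Let $Y_n$ be the space of $f\in L^q(\R)$ that vanish on $(2^{2n},\infty)$, with the norm $\|\cdot\|_{(2n)}$. The left shifts $U_tf=f(\cdot+t)$ form a strongly continuous semigroup of isometries on $Y_n$. Put
\[
\gamma(f)=(2n+1)^{-1/p'}\int_0^1f(s)\,ds,\qquad h_k=2^{-(k+2)n}\quad(k\ge0).
\]
By \eqref{eval}, translation invariance and H\"older's inequality, $\|\gamma\|\le1$ and
\begin{equation}\label{gamma}
|\gamma(U_tf)-\gamma(f)|\le2\sqrt t\,\|f\|_{(2n)}\quad(t\le1),\qquad
\gamma(U_tf)=0\quad(t\ge2^{2n}).
\end{equation}

\begin{lemma}\label{lem:glue}
Let $m$ be a power of $2$ and let $\mathcal G$ be a set of at most $m$ nonnegative integers. Let $f_k\in Y_n$ satisfy $\gamma(f_k)=0$ for $k\in\mathcal G$. Then $t\mapsto\sum_{k\in\mathcal G}\gamma(U_{t/h_k}f_k)$ has a lift, valid for all $t\ge0$, to an admissible space. Its cost is at most
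\[
m^{1/q}\Big(\sum_{k\in\mathcal G}\|f_k\|_{(2n)}^q\Big)^{1/q},
\]
and $\sup_t\|S_t\|\le M_q$, where $M_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Adding zero functions, we may assume that $\mathcal G=\{k_0<\dots<k_{m-1}\}$. For $c\in\R^m$, define
\[
[c]^q=\sum_I\frac1{|I|}\Big|\sum_{j\in I}c_j\Big|^q ,
\]
where $I$ runs over the dyadic subintervals of $\{0,\dots,m-1\}$. Then $|\sum_jc_j|\le m^{1/q}[c]$ and $[c]\le2\|c\|_{\ell^1}$.

We claim that the restriction $\pi$ to any initial segment satisfies $[\pi c]\le C_q[c]$. Put $b_l=\max_{|I|=2^l}|I|^{-1/q}|\sum_{j\in I}c_j|$, so that $\|b\|_{\ell^q}\le[c]$. The segment cuts at most one interval $I$ of each length $2^l$. The part of $I$ that it keeps is a disjoint union of dyadic intervals of distinct smaller lengths. For this $I$ we therefore have
\[
|I|^{-1/q}\Big|\sum_{j\in I}(\pi c)_j\Big|\le\sum_{l'<l}2^{-(l-l')/q}\,b_{l'} .
\]
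The terms of $[\pi c]^q$ from uncut intervals are unchanged or zero. Young's inequality proves the claim.

For $z\in Y_n^m$, write $\gamma z=(\gamma(z_j))_j$ and define
\[
\|z\|^q=\sum_j\|z_j\|_{(2n)}^q+[\gamma z]^q,\qquad
S_tz=(U_{t/h_{k_j}}z_j)_j,\qquad \langle g,z\rangle=\sum_j\gamma(z_j).
\]
This space is admissible and $\|g\|\le m^{1/q}$. The vector $\nu=(f_{k_j})_j$ has $\gamma\nu=0$, so the cost is as stated.

It remains to bound $S_t$ for $t>0$. The indices $j$ with $t\le h_{k_j}$ form an initial segment, and the sum of $(t/h_{k_j})^{1/2}$ over them is less than $4$. Let $\pi$ be the restriction to this segment. All but at most two of the other indices satisfy $t/h_{k_j}\ge2^{2n}$. Hence \eqref{gamma} gives $\|\gamma S_tz-\pi\gamma z\|_{\ell^1}\le10\|z\|$. It follows that $[\gamma S_tz]\le(C_q+20)\|z\|$, and we can take $M_q=C_q+21$.
\end{proof}

\begin{proposition}\label{prop:suf}
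Let $K$ be continuous and of bounded variation on $[0,T]$, and suppose that \eqref{La} holds.
\begin{itemize}
\item[i)] If $1<p\le2$ and $a>1-1/p$, then $K$ has a lift on $[0,T]$ to a $p$-smooth space.
\item[ii)] If $a>1$, then $K$ has a lift on $[0,T]$ to a subspace of a quotient of $L^q$, for some $q\in(3,\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
In case ii) we take $p=q$. In both cases we can choose $q$ so large that
\[
\theta:=a(1-3/q)-1/p'-1/q>0 .
\]
By scaling, assume $T=1$. It is enough to write $K$ as a countable sum of functions with lifts to admissible spaces, such that the semigroups are bounded by $M_q$ and the costs $c_\iota$ are summable. Indeed, we then normalize $\|\nu_\iota\|=c_\iota^{1/q}$ and $\|g_\iota\|=c_\iota^{1/q'}$ and take the $\ell^q$-sum of the lifts.

For $n\ge0$, let $P_n$ interpolate $K$ linearly at $2^n+1$ equally spaced points of each interval $[2^{-j-1},2^{-j}]$, $j\ge0$, including the endpoints. Put $P_n(0)=K(0)$. By \eqref{La}, $\|K-P_n\|_\infty\le C(n+1)^{-a}$. Therefore
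\[
K=P_0+\sum_{n=1,2,4,\dots}D_n,\qquad D_n=P_n-P_{\lfloor n/2\rfloor},\qquad\|D_n\|_\infty\le Cn^{-a}.
\]

Let $\chi(t)=\int_t^{t+1}\one_{[0,2]}$. Then
\[
P_0(t)=K(1)+\sum_{j\ge1}\big(K(2^{-j})-K(2^{1-j})\big)\chi(2^jt).
\]
The constant lifts to $\R$. Each $\chi(2^jt)$ has a lift of cost at most $2$ by a rescaled shift on $L^q(\R)$. The coefficients are summable because $V:=\Var K<\infty$.

Now fix $n$. Let $v_k$ be the variation of $K$ on $B_k=[2^{-(k+1)n},2^{-kn}]$, so that $\sum_{k\ge0}v_k\le V$. Since $D_n$ vanishes at all points $2^{-j}$, the function $D_{n,k}=D_n\one_{B_k}$ is continuous on $\R$. It is piecewise linear with nodes in $h_k\Z$. Put $f_k(s)=D_{n,k}(h_k\lfloor s\rfloor)$. This step function is supported in $[2^n,2^{2n}]$, so $\gamma(f_k)=0$, and
\[
D_{n,k}(t)=\int_{t/h_k}^{t/h_k+1}f_k(s)\,ds=(2n+1)^{1/p'}\gamma(U_{t/h_k}f_k).
\]
Moreover, $\Var f_k\le2v_k$ and $\|f_k\|_\infty\le C\min\{n^{-a},v_k\}$.

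Rank the indices with $v_k>0$ in order of nonincreasing $v_k$. For $i\ge0$, let $\mathcal G_i$ consist of those of ranks $2^i,\dots,2^{i+1}-1$. Then $|\mathcal G_i|\le2^i$, and $v_k\le V2^{-i}$ on $\mathcal G_i$. By Lemma \ref{lem:glue} and \eqref{bv}, the function $\sum_{k\in\mathcal G_i}D_{n,k}$ has a lift of cost at most
\[
Cn^{1/p'+1/q}\,2^{i/q}\min\{n^{-a},2^{-i}\}^{1-1/q}\le Cn^{-\theta}2^{-i/q}.
\]
Here we used $\min\{x,y\}^{1-1/q}\le x^{1-3/q}y^{2/q}$. These costs are summable over $i\ge0$ and $n=1,2,4,\dots$.
\end{proof}

\subsection{Lower bounds from many delays}\label{sec:many}

Every Dini continuous kernel satisfies \eqref{dini}. To reach the UMD threshold we use many small steps, placed according to a sign pattern.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Let $\mathcal K_\omega$ be the class of monotone functions on $[0,\infty)$ with $|K(t)-K(s)|\le\omega(|t-s|)$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$.

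For each $j\ge1$ we shall choose positive integers $n$ and $m$, a spacing $\delta$, signs $\rho_0,\dots,\rho_{m-1}\in\{-1,1\}$ and a nonempty set $\Gamma$ of nonnegative integers. We omit their dependence on $j$. With $h=2^{-n}$, we require
\begin{equation}\label{param}
4h\le\delta,\qquad(m+1)\delta\le2^{-j},\qquad\Gamma+\Gamma\subset\{0,\dots,m-1\}.
\end{equation}
Put $\tau=2^{-j}+\delta$, $\varepsilon=\min\{\omega(h),\omega(1)\delta\}$ and $N=\lfloor\delta/(2h)\rfloor$. Define
\begin{equation}\label{bad}
Q_j(t)=\varepsilon\sum_{i=0}^{m-1}\frac{1+\rho_i}2\,\psi\Big(\frac{t-\tau-i\delta}h\Big),\qquad
K=\omega(1)-\frac13\sum_{j\ge1}2^{-j}Q_j .
\end{equation}

\begin{lemma}\label{lem:many}
The kernel \eqref{bad} is positive, nonincreasing, smooth on $(0,\infty)$, and belongs to $\mathcal K_\omega$. Suppose that it has a Lipschitz state at some time $T>0$ in a UMD space $E$. Let $\kappa|\Gamma|$ be the norm of the matrix $(\rho_{i+l})_{i,l\in\Gamma}$ on $\ell^2(\Gamma;E)$. Then, whenever $2^{1-j}\le T$,
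\begin{equation}\label{key}
2^{-j}\varepsilon\,(\log N-1)(1-\kappa)\le6LH_E\,\kappa .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le Q_j\le\omega(1)$, and $Q_j'\ge0$ is supported in $(2^{-j},2^{1-j})$. For $r\le h$, the increment of $Q_j$ over an interval of length $r$ is at most $2\varepsilon r/h\le2\omega(r)$, by concavity. For $h\le r\le1$ it is at most $(2+r/\delta)\varepsilon\le2\omega(h)+r\omega(1)\le3\omega(r)$. For $r\ge1$ it is at most $\omega(1)$. This proves the first assertion.

Apply Lemma \ref{lem:lin} to the points
\[
s_{i,x}=\tau+i\delta-xh,\qquad t_{l,y}=l\delta+yh\qquad(i,l\in\Gamma,\ 0\le x,y<N),
\]
which lie in $[0,2^{1-j}]$. Since $|y-x|h<\delta/2$, there are constants $c_r$ such that
\[
K(s_{i,x}+t_{l,y})=c_{i+l}-\frac{2^{-j}\varepsilon}6(1+\rho_{i+l})\one_{y>x}.
\]
Multiply by $\rho_{i+l}/(y-x)$ and sum over $i,l$ and $x\ne y$. The constants cancel by antisymmetry, so the absolute value of the sum is
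\[
\frac{2^{-j}\varepsilon}6\sum_{i,l\in\Gamma}(1+\rho_{i+l})\sum_{d=1}^{N-1}\frac{N-d}d
\ \ge\ \frac{2^{-j}\varepsilon}6\,|\Gamma|^2(1-\kappa)\,N(\log N-1).
\]
The test matrix is the composition of $(\rho_{i+l})$ in one variable and the Hilbert matrix in the other. Its norm on $\ell^2(\Gamma\times\{0,\dots,N-1\};E)$ is thus at most $\kappa|\Gamma|H_E$. By Lemma \ref{lem:lin}, the absolute value of the sum is at most $\kappa|\Gamma|H_E\cdot L|\Gamma|N$. This proves \eqref{key}.
\end{proof}

\subsection{The sharp thresholds}

\begin{theorem}\label{thm:umd}
Let $\omega$ be a modulus.
\begin{itemize}
\item[i)] If $\omega(h)=O(\log^{-a}(1/h))$ as $h\to0$ for some $a>1$, then every $K\in\mathcal K_\omega$ has, on every $[0,T]$, a lift to a space that is UMD and $2$-smooth.
\item[ii)] Otherwise $\mathcal K_\omega$ contains a positive nonincreasing kernel, smooth on $(0,\infty)$, that has no Lipschitz state in any UMD space at any time $T>0$. In particular, it has no UMD lift on any horizon.
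\end{itemize}
\end{theorem}

\begin{proof}
The hypothesis in i) implies \eqref{La}, so Proposition \ref{prop:suf} ii) applies.

In case ii), since $\omega$ is monotone, for every $j$ there are arbitrarily large $n$ with $\omega(2^{-n})\ge n^{-1-1/j}$. Let $\delta=1/n$, and let $m=3^k$ be the largest power of $3$ not exceeding $\sqrt n$. Let $\Gamma$ consist of the integers in $[0,3^k)$ whose ternary digits are all $0$ or $1$. Put $\rho_i=1$ if the number of ternary digits of $i$ equal to $2$ is even, and $\rho_i=-1$ otherwise. We choose such an $n\ge2^{j^2}$ so large that \eqref{param} holds. This defines $K$ by \eqref{bad}, independently of any Banach space.

Suppose that $K$ has a Lipschitz state in a UMD space $E$. Identify $\Gamma$ with $\{0,1\}^k$. There are no carries when two elements of $\Gamma$ are added, so
\[
(\rho_{i+l})_{i,l\in\Gamma}=\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes k}.
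\]
In an equivalent uniformly convex norm on $E$, there is $\lambda<1$ such that
\[
\|x+y\|^2+\|x-y\|^2\le4\lambda^2(\|x\|^2+\|y\|^2).
\]
Indeed, otherwise there would be sequences with $\|x\|,\|y\|\to1$ and $\|x\pm y\|\to2$. Applying this inequality in each of the $k$ coordinates gives $\kappa\le C\lambda^k\le Cn^{-b}$, where $C$ and $b>0$ depend only on $E$.

On the other hand, for large $j$ we have $\varepsilon\ge cn^{-1-1/j}$, $\log N-1\ge cn$ and $2^{-j}\ge n^{-1/j}$. So \eqref{key} gives $n^{-2/j}\le Cn^{-b}$ for all large $j$. This is impossible, since $n\to\infty$ as $j\to\infty$.
\end{proof}

Part ii) applies to a modulus that equals $(\log(1/h))^{-1}(\log\log(1/h))^{-2}$ near zero. The resulting kernel is Dini continuous.

\begin{theorem}\label{thm:smooth}
Let $K:[0,\infty)\to\R$ be continuous and monotone, and let $1<p\le2$. The following are equivalent.
\begin{itemize}
\item[i)] For every $T$, the kernel has a lift on $[0,T]$ to a $p$-smooth space.
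\item[ii)] For every $T$, it has a Lipschitz state at time $T$ in a $p$-smooth space.
\item[iii)] For every $T$, it satisfies \eqref{La} with some $a>1-1/p$.
\end{itemize}
The spaces, the exponent and the constants may depend on $T$. The same equivalence holds with superreflexive spaces in i) and ii), and $a>0$ in iii).
\end{theorem}

\begin{proof}
Remark \ref{rem:state} shows that i) implies ii). Proposition \ref{prop:nec} shows that ii) implies iii), and Proposition \ref{prop:suf} that iii) implies i). For the last statement, use (F1) and choose $p$ separately for each $T$.
\end{proof}

We add the Hilbert space case for comparison.

\begin{proposition}\label{prop:hilbert}
Let $a>0$ and let $\omega$ be a modulus equal to $\log^{-a}(1/h)$ near zero. If $a>2$, every $K\in\mathcal K_\omega$ has a Hilbert lift on every horizon. If $a<2$, some $K\in\mathcal K_\omega$ has no Lipschitz state in a Hilbert space at any time.
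\end{proposition}

\begin{proof}
Zygmund's theorem \cite[Ch.~VI, \S3]{Z} states that a periodic function of bounded variation with modulus $O(\log^{-a}(1/h))$, $a>2$, has an absolutely convergent Fourier series. Apply it to the even $2T$-periodic extension of $K|_{[0,T]}$. A direct sum of plane rotations then gives a lift.

Let $a<2$. In \eqref{bad}, take $n\ge2^{j^2}$ large and $\delta=n^{-a}$. Let $m$ be the largest power of $2$ allowed by \eqref{param}, and let $\Gamma=\{0,\dots,m/2-1\}$. Use the Rudin--Shapiro signs, which satisfy $|\sum_{i<m}\rho_iz^i|\le\sqrt{2m}$ for $|z|=1$ \cite{R}. In a Hilbert space the matrix $(\rho_{i+l})$ then has norm at most $\sqrt{2m}$, so $\kappa\le C2^{j/2}n^{-a/2}$. Now \eqref{key} would give $n^{1-a/2}\le C2^{3j/2}$ for all large $j$, which is false.
\end{proof}

\begin{corollary}
Among continuous monotone kernels on $[0,\infty)$, consider those that lift on every horizon to a given class of spaces. Then
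\[
\{\text{Hilbert}\}\subsetneq\{\text{UMD}\}\subsetneq\{\text{$2$-smooth}\}.
\]
\end{corollary}

\begin{proof}
The first inclusion is strict by Proposition \ref{prop:hilbert} and Theorem \ref{thm:umd} i), with $1<a<2$. The second inclusion follows from Proposition \ref{prop:nec} ii) and Theorem \ref{thm:smooth}. It is strict by Theorem \ref{thm:umd} ii) and Theorem \ref{thm:smooth}, with $\omega(h)=1/\log(1/h)$ near zero.
\end{proof}

\begin{remark}
Theorem \ref{thm:smooth} decides each monotone kernel separately, whereas Theorem \ref{thm:umd} decides each class $\mathcal K_\omega$. We do not have a necessary and sufficient condition for a single monotone kernel to have a UMD lift.
\end{remark}

\section{A consumption problem with an abrupt delay}

Consider a cash flow of the type studied in \cite[Section 4]{DG},
\begin{equation}\label{cash}
X_t=x_0+\int_0^tK(t-s)\big[\mu(X_s)\,ds+\sigma(X_s)(-c_s\,ds+dW_s)\big],
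\end{equation}
with Lipschitz coefficients $\mu,\sigma$ and a bounded predictable consumption rate $c$. Suppose that the weight of past payments drops quickly after one unit of time. For $a>0$, let
\[
K_a(t)=2-\frac{\sgn(t-1)}{\log^{a}(e/|t-1|)}\qquad(0\le t\le2,\ t\ne1),
\]
with $K_a(1)=2$ and $K_a(t)=1$ for $t\ge2$. This kernel is positive, nonincreasing and absolutely continuous.

\begin{theorem}\label{thm:example}
Let $T>1$ and $1<p\le2$. The kernel $K_a$ has a lift on $[0,2T]$ to a UMD space if and only if $a>1$, and to a $p$-smooth space if and only if $a>1-1/p$. The same conditions govern Lipschitz states at time $T$.
\end{theorem}

\begin{proof}
The function $r\mapsto\log^{-a}(e/r)$ is concave near zero and Lipschitz on the rest of $[0,1]$. Hence $K_a$ has modulus $O(\log^{-a}(1/h))$, and Proposition \ref{prop:suf} gives the lifts. At $s=1$, the integral in \eqref{dini} diverges if $a\le1$, and \eqref{La} fails for every exponent larger than $a$. Proposition \ref{prop:nec} and Remark \ref{rem:state} complete the proof.
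\end{proof}

Together with Theorem \ref{thm:smooth}, this proves the last two rows of the table in the introduction.

\begin{remark}
Let $1/2<a\le1$ and take a $2$-smooth lift of $K_a$ on $[0,2T]$, $T>1$. In a $2$-smooth space the It\^o integral satisfies $\E\|\int\varphi\,dW\|^2\le C\,\E\int\|\varphi\|^2ds$, see \cite{Brz}. The usual fixed point argument therefore gives a unique solution of
\[
\mathcal Z_t=\int_0^tS_{t-s}\nu\,\big[\mu(x_0+\langle g,\mathcal Z_s\rangle)\,ds+\sigma(x_0+\langle g,\mathcal Z_s\rangle)(-c_s\,ds+dW_s)\big],
\]
and $X=x_0+\langle g,\mathcal Z\rangle$ solves \eqref{cash}. So this model has a well-posed lifted state equation, but by Theorem \ref{thm:example} it has no lift to a UMD space. We do not develop the HJB theory for it here. An extension of \cite{DG} to this model has to give up either the UMD hypothesis or the boundedness of $\nu$ and $g$.
\end{remark}

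\begin{thebibliography}{99}

\bibitem{BB} J.~S. Baras and R.~W. Brockett. $H^2$-functions and infinite-dimensional realization theory. \emph{SIAM J. Control}, 13:221--241, 1975.

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}, volume 1. American Mathematical Society, 2000.

\bibitem{BGM} E.~Berkson, T.~A. Gillespie, and P.~S. Muhly. Abstract spectral decompositions guaranteed by the Hilbert transform. \emph{Proc. London Math. Soc.}, 53:489--517, 1986.

\bibitem{BBCF} L.~A. Bianchi, S.~Bonaccorsi, O.~Ca\~nadas, and M.~Friesen. Limit theorems for stochastic Volterra processes. arXiv:2509.08466, 2025.

\bibitem{Boc} S.~V. Bochkarev. On a problem of Zygmund. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 37:630--638, 1973.

\bibitem{Bou} J.~Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. \emph{Ark. Mat.}, 21:163--168, 1983.

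\bibitem{Brz} Z.~Brze\'zniak. On stochastic convolution in Banach spaces and applications. \emph{Stochastics Stochastics Rep.}, 61:245--295, 1997.

\bibitem{BPZ} Z.~Brze\'zniak, S.~Peszat, and J.~Zabczyk. Continuity of stochastic convolutions. \emph{Czechoslovak Math. J.}, 51:679--684, 2001.

\bibitem{CT} C.~Cuchiero and J.~Teichmann. Generalized Feller processes and Markovian lifts of stochastic Volterra processes: the affine case. \emph{J. Evol. Equ.}, 20:1301--1348, 2020.

\bibitem{DvN} J.~Dettweiler and J.~van Neerven. Continuity versus nonexistence for a class of linear stochastic Cauchy problems driven by a Brownian motion. \emph{Czechoslovak Math. J.}, 56:579--586, 2006.

\bibitem{DG} G.~Di Nunno and M.~Giordano. Lifting of Volterra processes: optimal control in UMD Banach spaces. arXiv:2306.14175, 2023.

\bibitem{FGW} M.~Friesen, S.~Gerhold, and K.~Wiedermann. Failure of the Markov property for stochastic Volterra equations. arXiv:2512.08926, 2025.

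\bibitem{FT} M.~Fuhrman and G.~Tessitore. Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control. \emph{Ann. Probab.}, 30:1397--1465, 2002.

\bibitem{GP} I.~Gasteratos and A.~Pannier. Kolmogorov equations for stochastic Volterra processes with singular kernels. arXiv:2509.21608, 2025.

\bibitem{H} T.~Hyt\"onen. Singular integrals in uniformly convex spaces. arXiv preprint, 2023.

\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis. \emph{Analysis in Banach Spaces}, volume I. Springer, 2016.

\bibitem{JMS} W.~B. Johnson, B.~Maurey, and G.~Schechtman. Non-linear factorization of linear operators. \emph{Bull. London Math. Soc.}, 41:663--668, 2009.

\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34:43--68, 1970.

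\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.

\bibitem{P1} G.~Pisier. Un exemple concernant la super-r\'eflexivit\'e. \emph{S\'eminaire Maurey--Schwartz 1974--1975}, Annexe 2.

\bibitem{P2} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem{PT} D.~Possama\"i and M.~Talbi. Optimal control of Volterra integral diffusions and application to contract theory. arXiv:2511.09701, 2025.

\bibitem{Q} Y.~Qiu. On the UMD constants for a class of iterated $L_p(L_q)$ spaces. \emph{J. Funct. Anal.}, 263:2409--2429, 2012.

\bibitem{R} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10:855--859, 1959.

\bibitem{Z} A.~Zygmund. \emph{Trigonometric Series}, volume I. Cambridge University Press, second edition, 1959.

\end{thebibliography}
\end{document}
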